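# Decentralized Gibbs Algorithms over Distorted Links: The Exact Effective Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the performance that decentralized Gibbs algorithms can guarantee is determined when the exchanged probability measures are distorted. Suppose that each link is accurate up to a fixed, arbitrarily small Rényi divergence of order $\alpha\ge1$. Then, for large model sets, $K$ clients with $m$ data points each have the same minimax excess risk, including the leading constant, as one learner with $\alpha\big(1-(1-1/\alpha)^K\big)m$ points. Hence, at most $\alpha$ clients are effectively pooled. The lower bound covers every adaptive choice of reference measures, regularization factors and topology in which each dataset is used once. It is attained by stopping the nested Gibbs protocol at a random client. Running that protocol to the last client can be far worse: under relative-entropy distortion, its effective sample size is exactly $m/K$, instead of $Km$.

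## I. Introduction

Clients that cannot pool their datasets may exchange probability measures on the set of models instead. Bermudez, Perlaza and Esnaola [1] prove that this loses nothing when transmission is exact. If each client takes its predecessor's Gibbs measure as reference measure, and the regularization factors are inversely proportional to the sample sizes, then the last client holds the centralized Gibbs measure. A server can obtain the same measure by a log-linear combination [2]. Both works leave open the effect of distorting the transmitted measures.

The closest earlier work is that of Schlisselberg, Sherman, Koren and Mansour [3] on inexact mirror descent. For the entropic regularizer and independent, identically distributed (i.i.d.) losses, they show that errors polynomially small in the dimension and the horizon are harmless. They also show that larger errors can stall the iterates. Regret upper bounds for approximate posteriors appear in [4], [5], and a constant $\alpha$-divergence error is known to defeat Thompson sampling [6]. These results concern given algorithms. They do not determine what the best design can achieve at a given distortion.

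This paper answers that question for Rényi distortion. The answer is an effective sample size that depends on the order of the divergence and, over a wide range, not on its magnitude. The lower bound uses links that hide the best model in a decreasing sequence of random sets. A second construction shows that the protocol of [1], however it is tuned, can become worse as clients are added.

Sections II and III describe the learning problem and the distortion model. Section IV states the results, Section V proves them, and Section VI discusses their scope.

## II. Supervised Machine Learning

There are $K$ clients, a set of models $\mathcal M$, and a measurable loss $\ell:\mathcal Z\times\mathcal M\to[0,1]$. Client $k$ holds $n_k$ data points, where $n_1\ge\dots\ge n_K$ and $n_0=\sum_{k=1}^K n_k$. All data points are i.i.d. with an unknown law $\mu$.

The empirical risk of a model $\theta$ at client $k$ is $\mathsf L_k(\theta)$, and its population risk is $\mathsf R(\theta)=\int\ell(z,\theta)\,d\mu(z)$. Their integrals under a probability measure $P$ are written $\mathsf L_k(P)$ and $\mathsf R(P)$. The *excess risk* of a data-dependent measure $P$ is $\mathbb E\,\mathsf R(P)-\inf_\theta\mathsf R(\theta)$.

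When $|\mathcal M|=M$ is finite, a data point is identified with its vector of losses, so that $\mu$ is an arbitrary law on $[0,1]^M$. The uniform measure on a finite set $S$ is $U_S$. Logarithms are natural, and "with high probability" means with probability tending to one as $M\to\infty$.

## III. Gibbs Algorithms and Distortion

Given a reference probability measure $Q_k$ and a regularization factor $\lambda_k=1/\beta_k>0$, the Gibbs measure $P_k$ of client $k$ is defined by
$$\frac{dP_k}{dQ_k}=\frac{e^{-\beta_k\mathsf L_k}}{\int e^{-\beta_k\mathsf L_k}\,dQ_k}.$$
By [1, Theorem 2], $P_K$ is the centralized Gibbs measure with factor $\lambda_0$ if $Q_{k+1}=P_k$ and
$$\lambda_k=n_0\lambda_0/n_k.\tag{1}$$

The Rényi divergence of order $\alpha\in(1,\infty)$ is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int(dP/dQ)^\alpha dQ$. Its limiting cases are the relative entropy $D_1=D$ and $D_\infty=\log\operatorname{ess\,sup}dP/dQ$. It is nondecreasing in $\alpha$ and satisfies the data-processing inequality [7].

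**Definition 1.** Let $\alpha\in[1,\infty]$ and $\delta>0$. An *$(\alpha,\delta)$-link* turns a transmitted measure $P$ into a received measure $\tilde P$ with $D_\alpha(P\|\tilde P)\le\delta$. It may be randomized and may depend on past steps and on datasets already used. It may not depend on unused datasets or on future random choices of the clients.

Throughout, with $0^0=1$,
$$r=1-\frac1\alpha,\qquad a_j=\sum_{i=0}^{j-1}r^i\le\min\{j,\alpha\},\qquad n_{\rm eff}=\sum_{k=1}^Kr^{k-1}n_k .$$

The next two lemmas describe one transmission and one training step. Both are standard consequences [7], [8] of the Donsker–Varadhan inequality $\int f\,d\rho\le D(\rho\|P)+\log\int e^f dP$.

**Lemma 1.** For $\alpha>1$ and every probability measure $\rho$,
$$D(\rho\|\tilde P)\le r^{-1}D(\rho\|P)+D_\alpha(P\|\tilde P).$$

*Proof.* Assume that the right-hand side is finite, and let $f=\log(dP/d\tilde P)$. Then $D(\rho\|\tilde P)=D(\rho\|P)+\int f\,d\rho$. If $\alpha=\infty$, bound $f$ by its essential supremum. Otherwise, apply the Donsker–Varadhan inequality to $(\alpha-1)f$. ∎

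**Lemma 2.** Let $(\rho,Q_k)$ be independent of the dataset of client $k$, with $\mathbb E D(\rho\|Q_k)<\infty$. Then
$$\mathbb E D(\rho\|P_k)+\beta_k\,\mathbb E[\mathsf R(P_k)-\mathsf R(\rho)]\le\mathbb E D(\rho\|Q_k)+\frac{\beta_k^2}{8n_k}.$$

*Proof.* Let $Y=\int e^{-\beta_k\mathsf L_k}dQ_k$. Then $D(\rho\|P_k)=D(\rho\|Q_k)+\beta_k\mathsf L_k(\rho)+\log Y$, and
$$\log Y=-\beta_k\mathsf L_k(P_k)-D(P_k\|Q_k)\le-\beta_k\mathsf R(P_k)+\log\int e^{\beta_k(\mathsf R-\mathsf L_k)}dQ_k .$$
Take expectations, and bound the last term by Jensen's inequality and Hoeffding's lemma. ∎

## IV. Main Results

### A. Communication Protocols

**Definition 2.** A *Gibbs protocol* proceeds in steps. All previously received measures and all random choices made so far are public. This information selects a client not selected before, and one of two actions:

- **Transmit.** The public information also selects a reference measure and a regularization factor. The client sends the resulting Gibbs measure over a link.
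- **Stop.** The client outputs any probability measure computed from its dataset and the public information. A server with an empty dataset may also take this action.

This class contains the chain of [1], the star of [2], trees, adaptive orderings, and arbitrary post-processing. Some restriction on the messages is needed, since an arbitrary measure could simply encode the dataset. The output is not distorted, because a model drawn from it can be returned to all clients with $\lceil\log_2M\rceil$ bits.

The *nested protocol* visits clients $1,2,\dots$ in order, starts from a given $Q_1$, and sets $Q_{k+1}=\tilde P_k$.

### B. Optimal Decentralized Algorithms

For $|\mathcal M|=M$, let $\mathcal E^\star$ be the infimum, over Gibbs protocols, of the worst-case excess risk over all laws $\mu$ and all $(\alpha,\delta)$-links.

**Theorem 1.** Fix $\alpha\in[1,\infty]$. Let $M\to\infty$ with $\log M=o(n_1)$, $K\le M^{o(1)}$, $\delta\ge M^{-o(1)}$ and $a_K\delta=o(\log M)$. Then
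$$\mathcal E^\star=(1+o(1))\sqrt{\frac{\log M}{2\,n_{\rm eff}}}.\tag{2}$$

In particular, $K$ and $\delta>0$ may be any constants. The centralized minimax risk is (2) with $n_0$ in place of $n_{\rm eff}$. Hence, distortion discounts the $k$-th largest dataset by exactly $r^{k-1}$, and $n_{\rm eff}\le\alpha n_1$. A relative-entropy guarantee makes collaboration useless in the worst case. A $\chi^2$ guarantee ($\alpha=2$) is worth at most two clients.

Reversing the divergence, as in variational approximation, does not help.

**Proposition 1.** Fix $K$ and $\delta>0$, and let $M\to\infty$ with $\log M=o(n_1)$. If the links satisfy $D_\infty(\tilde P\|P)\le\delta$ instead, then (2) holds with $n_1$ in place of $n_{\rm eff}$. The same is true for $D(\tilde P\|P)\le\delta$ and for total variation at most $\delta$.

The upper bound in Theorem 1 comes from a nonasymptotic result that holds on any set of models.

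**Theorem 2.** Run the nested protocol over $(\alpha,\delta)$-links, and let $\rho$ be a fixed probability measure with $\gamma=D(\rho\|Q_1)<\infty$.

(a) Use the factors (1), and stop by independent coin tosses at a client $\kappa$ with $\Pr[\kappa=k]=r^{k-1}n_k/n_{\rm eff}$. Then
$$\mathbb E\,\mathsf R(P_\kappa)-\mathsf R(\rho)\le\frac{n_0\lambda_0}{n_{\rm eff}}\big(\gamma+(a_K-1)\delta\big)+\frac1{8n_0\lambda_0}.$$

(b) For arbitrary deterministic factors, with $v_k=\sum_{j\ge k}r^{j-k}\beta_j$,
$$\mathbb E\,\mathsf R(P_K)-\mathsf R(\rho)\le\frac\gamma{v_1}+\sum_{k=1}^K\frac{\beta_k^2}{8n_kv_k}+\sum_{k=2}^K\frac\delta{v_k}.$$

### C. Performance Guarantees of the Last Client

The protocol of [1] always outputs $P_K$. Let $n_k=m$ for all $k$, let $Q_1=U_{\mathcal M}$, and use the factors (1). Denote by $\mathcal E^{\rm last}$ the infimum over $\lambda_0$ of the worst-case excess risk of $P_K$, and put
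$$H=\sum_{j=1}^K\frac1{a_j},\qquad\Gamma=\sqrt{\frac{H\log M}{2m\,a_K}}.$$

**Theorem 3.** There is a universal constant $c>0$ with the following property. For fixed $K$, $\alpha\in[1,\infty]$ and $\delta>0$, as $M\to\infty$ with $\log M=o(m)$,
$$(c-o(1))\,\Gamma\le\mathcal E^{\rm last}\le(1+o(1))\,\Gamma .$$
If $\alpha=1$, then $\mathcal E^{\rm last}=(1+o(1))\sqrt{K\log M/(2m)}$.

For $K\ge2$, the resulting effective sample sizes are as follows.

| Links | Best Gibbs protocol | Protocol of [1], best $\lambda_0$ |
|---|---|---|
| exact | $Km$ | $Km$ |
| $\alpha=\infty$ | $Km$ | $\Theta(Km/\log K)$ |
| $\alpha>1$, $K\ge\alpha(1+\log\alpha)$ | $\alpha(1-r^K)m$ | $\Theta(\alpha^2m/K)$ |
| $\alpha=1$ | $m$ | $m/K$ |

Once $K$ exceeds a constant multiple of $\alpha^2$, the last client has a worse guarantee than it would have by training alone.

This loss is caused by the scaling (1). For $\alpha>1$, let $B_k=m\sum_{j=k}^Kr^{j-1}$, $B_{K+1}=0$, and $\beta_k=bm(B_k+B_{k+1})$ with $b>0$. Then $r^{k-1}v_k=bB_k^2$, and Theorem 2(b) gives the bound $(\log M+O(1))/(b\,n_{\rm eff}^2)+b\,n_{\rm eff}/2$. For the best $b$, this is asymptotically twice the optimum (2).

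## V. Proofs of the Main Results

### A. Preliminaries

The following two lemmas are used for Theorem 3. The first is classical.

**Lemma 3.** Let $p\to1/2$, $N\to\infty$ and $\log N=o(n)$. With high probability, the smallest of $N$ independent averages of $n$ independent Bernoulli($p$) variables is $p-(1+o(1))\sqrt{\log N/(2n)}$.

*Proof.* If $x\to0$ and $nx^2\to\infty$, one average is below $p-x$ with probability $e^{-(2+o(1))nx^2}$. Hoeffding's inequality gives the upper estimate. Stirling's formula, summed over $\lceil\sqrt n\rceil$ consecutive values, gives the lower estimate. The claim follows from the union bound and independence. ∎

Now let all $\beta_k$ equal $\beta$. A Gibbs update of a mixture $\sum_i\pi_iV_i$ replaces each component $V_i$ by its own Gibbs measure. Before normalization, it multiplies $\pi_i$ by $e^{-\beta g_i(k)}$, where
$$g_i(k)=-\beta^{-1}\log\int e^{-\beta\mathsf L_k}dV_i .$$
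Define the *score* of component $i$ by
$$\Sigma_i(k)=\Sigma_i(k-1)+r^{k-1}g_i(k).$$
A component of $Q_1$ starts at $\Sigma_i(0)=-\beta^{-1}\log\pi_i$. A component inserted after client $k$ starts at the smallest current score.

**Lemma 4.** Fix $K$, $\alpha>1$ and $\delta>0$, and let $Q_1$ have at most two components. There are $(\alpha,\delta)$-links, each of which may insert one prescribed component, such that the weights in $P_k$ satisfy
$$-r^{k-1}\log\pi_i=\beta\Big(\Sigma_i(k)-\min_j\Sigma_j(k)\Big)+O(1).$$
The error is bounded in terms of $K$, $\alpha$ and $\delta$ only.

*Proof.* Let $\tau>0$ be a small constant. The link replaces $\pi_i$ by $\pi_i\min\{1,(\pi_i/\tau)^{1/(\alpha-1)}\}$, gives weight $\tau$ to the inserted component if there is one, and normalizes. The normalizer lies in $[1-(K+1)\tau,\,1+\tau]$. By data processing,
$$D_\alpha(P\|\tilde P)\le\log(1+\tau)+\frac1{\alpha-1}\log\sum_i\max\{\pi_i,\tau\},$$
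which is at most $\delta$ for small $\tau$.

The old components receive weights with $\log\tilde\pi_i=r^{-1}\log\pi_i+O(1)$, and the inserted one has log-weight $O(1)$. Induction on $k$ now gives the formula up to a term common to all $i$. That term is determined within $O(1)$, because the largest weight lies in $[1/(K+1),1]$. ∎

### B. Proof of Theorem 2

(a) Let $e_k=\mathbb E\,\mathsf R(P_k)-\mathsf R(\rho)$ in the run that does not stop early. Multiply Lemma 2 by $r^{k-1}$ and sum over $k$. By Lemma 1, the divergences telescope:
$$\sum_kr^{k-1}\beta_ke_k\le\gamma+(a_K-1)\delta+\sum_kr^{k-1}\frac{\beta_k^2}{8n_k}.$$
For $r=0$, only Lemma 2 with $k=1$ is needed. Substitute $\beta_k=n_k/(n_0\lambda_0)$ and divide by $n_{\rm eff}/(n_0\lambda_0)$.

(b) The proof adapts the moving comparator of Zamani and Glineur [9]; see also [10]. Set $\rho_1=\rho$ and
$$\rho_{k+1}=\frac{r\,v_{k+1}}{v_k}\rho_k+\frac{\beta_k}{v_k}P_k,\qquad v_{K+1}=0.$$
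The coefficients sum to one, and $\rho_{K+1}=P_K$. Lemma 2, divided by $v_k$, gives
$$\mathbb E\Big[\mathsf R(\rho_{k+1})+\frac{D(\rho_k\|P_k)}{v_k}\Big]\le\mathbb E\Big[\mathsf R(\rho_k)+\frac{D(\rho_k\|Q_k)}{v_k}\Big]+\frac{\beta_k^2}{8n_kv_k}.$$
For $k<K$, Lemma 1 and the convexity of $D(\cdot\|P_k)$ give
$$\frac{D(\rho_{k+1}\|Q_{k+1})}{v_{k+1}}\le\frac{D(\rho_k\|P_k)}{v_k}+\frac\delta{v_{k+1}}.$$
This also holds for $r=0$, since then $\rho_{k+1}=P_k$. Chaining these inequalities proves (b). ∎

### C. Proofs of Theorem 1 and Proposition 1

For the upper bound in (2), apply Theorem 2(a) with $Q_1=U_{\mathcal M}$ and $\rho$ concentrated on a best model, and optimize $\lambda_0$.

For the lower bound, first let $1<\alpha<\infty$. Fix a Gibbs protocol and $\epsilon\in(0,1)$, and put
$$d=\frac{(1-\epsilon)\log M}{n_{\rm eff}},\qquad w=\frac{\epsilon\log M}{3\alpha},\qquad\eta=\frac{\min\{\delta,1\}}8.$$
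Choose $\Delta>0$ such that $D(\mathrm{Ber}(\frac12-\Delta)\|\mathrm{Ber}(\frac12))=d$. Then $2\Delta^2\le d$ and $\Delta\sim\sqrt{d/2}$.

*Step 1: The instance.* Order the models uniformly at random, and let $\Theta$ be the first. Independently, draw *dummy datasets* in which all losses are independent Bernoulli($1/2$) variables. The true datasets are obtained by replacing the losses of $\Theta$ with independent Bernoulli($1/2-\Delta$) variables. Thus, every model other than $\Theta$ has excess risk $\Delta$.

*Step 2: An ideal run.* In this proof, measures are indexed by the step $t\le K+1$. Let $m_t$ be the size of the dataset selected at step $t$. Define
$$x_1=\log M,\qquad y_t=x_t-m_td-3w,\qquad x_{t+1}=\min\{x_t,\,y_t/r\},$$
and let $S_t$ be the set of the first $\lceil e^{x_t}\rceil$ models.

Let $t_1<\dots<t_{i-1}$ be the steps before $t$ at which $x$ decreased, and let $t_i=t$. The selected clients are distinct, so the rearrangement inequality gives
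$$r^{i-1}y_t=\log M-\sum_{l=1}^ir^{l-1}(m_{t_l}d+3w)\ge\log M-n_{\rm eff}d-3\alpha w=0.$$
Hence $y_t\ge0$ and $x_t\ge3w$ at every step.

Let $P_t$ be the measure transmitted or output at step $t$. Let $\bar P_t$ be the measure that the same rule produces from the client's dummy dataset. In the *ideal run*, the link delivers
$$\tilde P_t=(1-\eta)\bar P_t+\eta\,U_{S_{t+1}}.\tag{3}$$

Let $\mathcal F_t$ be generated by the protocol's randomness, the dummy datasets used before step $t$, and the sets $S_1,\dots,S_t$. It determines all measures received before step $t$. Hence, it determines the choices made at that step and the size of $S_{t+1}$.

By induction, given $\mathcal F_t$, the order within $S_t$ is uniform. The unused dummy and replacement losses keep their original laws and are independent of that order. In particular, $\Theta$ is conditionally uniform on $S_t$.

*Step 3: The best model has little mass.* Since $\mathbb E[\bar P_t(\Theta)\mid\mathcal F_t]\le1/|S_t|$,
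$$\Pr[\bar P_t(\Theta)>\eta]\le e^{-3w}/\eta .$$

Let $\Lambda_t$ be the log-likelihood ratio of the client's losses on $\Theta$, under Bernoulli($1/2-\Delta$) against Bernoulli($1/2$). It is a sum of $m_t$ independent terms with mean $d$ and, for large $M$, range at most $5\Delta$. Since $2m_t\Delta^2\le\log M$, Hoeffding's inequality gives
$$\Pr[\Lambda_t>m_td+w]\le e^{-w^2/(7\log M)}.$$

A change of measure, as in the strong converse for channel coding, gives
$$\begin{aligned}
\Pr\big[P_t(\Theta)>e^{-y_t-w},\ \Lambda_t\le m_td+w\mid\mathcal F_t\big]
&\le\frac{e^{m_td+w}}{|S_t|}\sum_{\theta\in S_t}\Pr\big[\bar P_t(\theta)>e^{-y_t-w}\mid\mathcal F_t\big]\\
&\le e^{m_td+w-x_t}\,e^{y_t+w}=e^{-w}.
\end{aligned}$$
The second inequality holds because at most $e^{y_t+w}$ models can have mass above $e^{-y_t-w}$.

Each of these three probabilities is at most $M^{-c'}$ for some $c'=c'(\alpha,\epsilon)>0$. Therefore, with high probability, all steps satisfy
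$$\bar P_t(\Theta)\le\eta\qquad\text{and}\qquad P_t(\Theta)\le e^{-y_t-w}.\tag{4}$$

*Step 4: The distortion is admissible.* Assume (4). At a transmitting step, $P_t$ and $\bar P_t$ are Gibbs measures whose empirical risks agree outside $\Theta$, so they are proportional there. Hence $P_t(\theta)\le(1-\eta)^{-2}\tilde P_t(\theta)$ for $\theta\ne\Theta$. Moreover, $\tilde P_t(\Theta)\ge(\eta/2)e^{-y_t/r}$. Since $(\alpha-1)/r=\alpha$,
$$\sum_\theta P_t(\theta)^\alpha\tilde P_t(\theta)^{1-\alpha}\le(1-\eta)^{-2(\alpha-1)}+(2/\eta)^{\alpha-1}e^{-\alpha w}.$$
Thus $D_\alpha(P_t\|\tilde P_t)\le4\eta+M^{-\epsilon/3+o(1)}\le\delta$ for large $M$.

Let the actual link deliver (3) when this meets the constraint, and $P_t$ otherwise. For each fixed value of $\Theta$, it uses only the history, the current dataset, and randomness independent of the true data. It is therefore an $(\alpha,\delta)$-link.

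With high probability, the actual run equals the ideal run, and by (4) its output gives $\Theta$ mass at most $e^{-w}$. For some value of $\Theta$, the excess risk is thus at least $(1-o(1))\Delta$. Letting $\epsilon\downarrow0$ proves (2).

*Step 5: The endpoints.* For $\alpha=1$, use links of order $\alpha'>1$, whose effective sample size is at most $\alpha'n_1$, and let $\alpha'\downarrow1$. For $\alpha=\infty$, use exact links. A single client holding all the data can then simulate the protocol, so the case $K=1$ above gives the bound with $n_0=n_{\rm eff}$. ∎

**Remark.** The lower bound survives if the selected clients also broadcast $o(\log M)$ noiseless bits in total. These bits may depend on their data and may determine their own reference measures and factors. Indeed, fixing the bit string gives a Gibbs protocol, and Step 3 permits a union bound over $M^{o(1)}$ strings.

*Proof of Proposition 1.* Client 1 alone attains the upper bound. For the lower bound, repeat the argument with
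$$d=\frac{(1-\epsilon)\log M}{n_1},\qquad w=\frac{\epsilon\log M}{K+3},\qquad x_{t+1}=x_t-w .$$
Again $y_t\ge0$. Replace (3) by $\bar P_t(\cdot\mid S_{t+1}^c)=P_t(\cdot\mid S_{t+1}^c)$, or by $U_{\mathcal M}$ if this is undefined.

Step 3 gives $P_t(\Theta)\le e^{-w}$ with high probability. The order of $S_t\setminus\{\Theta\}$ is conditionally uniform, so
$$\mathbb E\,P_t(S_{t+1}\setminus\{\Theta\})\le|S_{t+1}|/|S_t|\le2e^{-w}.$$
Hence $D_\infty(\tilde P_t\|P_t)=-\log(1-P_t(S_{t+1}))\le\delta$ with high probability, and the proof ends as before. This divergence dominates both $D(\tilde P_t\|P_t)$ and the total variation. ∎

### D. Proof of Theorem 3

All clients use $\beta=1/(K\lambda_0)$. Let $\beta_\star=\sqrt{8m\log M/(a_KH)}$, so that
$$\frac{\log M}{\beta_\star a_K}=\frac{H\beta_\star}{8m}=\frac\Gamma2 .$$
Theorem 2(b), with $\beta=\beta_\star$ and $v_k=\beta a_{K-k+1}$, gives the upper bound.

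For the lower bound, let $\beta$ depend arbitrarily on $M$. By passing to subsequences, the cases below may be treated separately. For large $\beta$, the links insert successively worse groups of models, and each group displaces its predecessors by overfitting. The groups are instances of the random energy model [11]. A logarithmic last-iterate penalty is also known for subgradient descent [12].

**Case 1: $\alpha>1$ and $\beta\le\beta_\star$.** Give one model the constant loss $0$ and all others the constant loss $\Delta$. Split $Q_1$ into these two components and apply Lemma 4 without insertions. The final scores are $\beta^{-1}\log M$ and $a_K\Delta+O(1/\beta)$. Hence, the excess risk is $(1-o(1))\Delta$ whenever
$$\limsup\frac{a_K\beta\Delta}{\log M}<1.\tag{5}$$
This holds for $\Delta=\Gamma/4$.

**Case 2: $\alpha>1$ and $\beta>\beta_\star$.** Let $A=\lceil\alpha\rceil$. Since $r^i\ge1-i/\alpha$, it follows that $a_j\ge\min\{j,A\}/2$.

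*Intervals.* Let $J$ be the largest integer with $\sum_{i=0}^{J-1}\min\{2^i,A\}\le K$. Split the clients into consecutive intervals $I_1,\dots,I_J$. For $j\ge2$, the length of $I_j$ is $T_j=\min\{2^{J-j},A\}$, and $T_1$ is the remainder. Then
$$T_1\le3\min\{2^{J-1},A\},\qquad T_1\le6a_K,\qquad T_{j+1}\le T_j\le6T_{j+1}.$$
A client $k\in I_j$ has $K-k+1\ge\min\{2^{J-j},A\}$. So each interval contributes at most $6$ to $H=\sum_k1/a_{K-k+1}$, and $H\le6J$. If $J=1$, Theorem 1 already gives the lower bound $(1-o(1))\Gamma/\sqrt6$. Assume $J\ge2$.

Let $W_j=\sum_{k\in I_j}r^{k-1}$. For $j\ge2$,
$$W_j\ge\tfrac12T_j\,r^{\min I_j-1}\qquad\text{and}\qquad W_{j+1}\le W_j/2.\tag{6}$$
The second inequality holds because either $T_{j+1}=T_j/2$, or $T_j=A$ and $r^A\le1/e$.

*Instance.* Put $c_0=10^{-3}$, $\sigma=c_0\beta_\star/m$ and $p_j=\frac12+j\sigma/16$. Note that $\sigma\to0$ and $\beta\sigma\to\infty$. Group $j$ consists of $N_j=\lceil e^{2mT_j\sigma^2}\rceil$ Bernoulli($p_j$) losses, and all these losses are independent. Since $2mT_j\sigma^2\le96c_0^2\log M$, there are $o(M)$ of them. Assign them to the $M$ models as evenly as possible.

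Component 1 is $Q_1$. For $j\ge2$, component $j$ is uniform over one model for each loss of group $j$. It is inserted by Lemma 4 just before $I_j$.

*Scores.* Let $G_j(s)$ be the sum of $g_j$ over the first $s$ clients that update component $j$. Each loss in this component initially has mass at least $1/(2JN_j)$. So $G_j(s)$ is within $\beta^{-1}\log(2JN_j)\le(2c_0+o(1))\sigma T_j$ of the smallest cumulative empirical risk in the component. By Lemma 3, with high probability, for all $j$ and $s$,
$$\big|G_j(s)-sp_j+\sigma\sqrt{sT_j}\big|\le3c_0\sigma T_j.\tag{7}$$
For component 1, which contains all groups, this uses the fact that $p_1$ is smallest and $T_1$ is largest.

The increments of $s\mapsto\sqrt{sT_j}$ decrease. They average $1$ over $s\le T_j$ and are at most $1/2$ afterwards. By summation by parts, the error in (7) changes any sum $\sum_{k=k_0}^{k_1}r^{k-1}g_j(k)$ by at most $6c_0\sigma T_jr^{k_0-1}$. Together with (6) and Chebyshev's sum inequality, this gives, for $l\ge2$ and $i<j$,
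$$\sum_{k\in I_l}r^{k-1}g_l(k)\le W_l\,(p_l-\sigma+12c_0\sigma),$$
$$\sum_{l=i+1}^j\sum_{k\in I_l}r^{k-1}g_i(k)\ge\sum_{l=i+1}^jW_l\Big(p_i-\frac\sigma2\Big)-72c_0\sigma W_{i+1}.$$

It follows by induction that component $j$ has the smallest score at the end of $I_j$. Indeed, if this holds before $j$, then each of the components $2,\dots,j$ starts from its predecessor's score. So, at the end of $I_j$ and for $i<j$,
$$\Sigma_i-\Sigma_j\ge\sigma\sum_{l=i+1}^jW_l\Big(\frac12-\frac{l-i}{16}\Big)-96c_0\sigma W_{i+1}\ge\frac{\sigma W_{i+1}}8,$$
where (6) gives $\sum_lW_l\le2W_{i+1}$ and $\sum_l(l-i)W_l\le4W_{i+1}$.

By Lemma 4, $P_K$ gives group $J$ mass $1-o(1)$. The excess risk of that group is $(J-1)\sigma/16\ge H\sigma/192=c_0\Gamma/48$.

**Case 3: $\alpha=1$.** Here $a_K=1$ and $H=K$. Theorem 1 covers $K=1$, so let $K\ge2$ and fix $\xi\in(0,1/12)$.

If $\beta\le\beta_\star/2$, then $\beta\Gamma\le\log M$. Case 1 then applies with $\Delta=(1-\xi)\Gamma$ and links of order $1+\xi$, for which (5) holds.

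Otherwise, put
$$\sigma=\frac{\min\{\beta,\beta_\star\}}{4m},\qquad u=\sigma-\frac{2m\sigma^2}\beta\ge\frac\sigma2,\qquad p_j=\frac12+\frac{\log M}\beta+j(u-3\xi\sigma).$$
Then $p_j=\frac12+O(\sigma)$ and $\beta\sigma\to\infty$. The quantity $\beta^{-1}\log M+Ku$ equals $\Gamma$ if $\beta\ge\beta_\star$. If $\beta<\beta_\star$, it equals $\beta^{-1}\log M+K\beta/(8m)\ge\Gamma$. Since $K\sigma\le\Gamma$,
$$p_K-\tfrac12\ge(1-3\xi)\Gamma.\tag{8}$$

*Instance.* One model $\theta_0$ has constant loss $1/2$. For $j\le K$, group $j$ consists of $N=\lceil e^{2m\sigma^2}\rceil\le\lceil M^{1/K}\rceil$ Bernoulli($p_j$) losses, and all these losses are independent. Groups $2,\dots,K$ have one model per loss. Group 1 fills the remaining models as evenly as possible.

Let $\sigma'=\sigma\sqrt{1-\xi^2}$, and let $E_k$ be the set of models in group $k$ with $\mathsf L_k\le p_k-\sigma'$. For a large constant $C$, the link delivers
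$$Q_{k+1}\propto\mathbf 1_{E_k}P_k+e^{-C\beta\sigma}\mathbf 1_{E_k^c}P_k+\tfrac\delta2\,U_{\text{group }k+1}$$
if this meets the constraint, and $P_k$ otherwise. The distortion of the displayed measure is at most $\delta/2+C\beta\sigma P_k(E_k^c)$.

It suffices to show by induction that $P_k(E_k^c)\le e^{-\Omega(\beta\sigma)}$ with high probability. The displayed measure is then delivered on every link, $P_K$ concentrates on group $K$, and (8) gives the result as $\xi\downarrow0$.

*Induction step.* Each loss of group $k$ has mass $\Omega(1/N)$ under $Q_k$. By Lemma 3,
$$\int e^{-\beta\mathsf L_k}dQ_k\ge e^{-\beta(p_k-u+o(\sigma))}.$$
With high probability, each contribution of $E_k^c$ to this integral is smaller than the right-hand side by a factor $e^{-\Omega(\beta\sigma)}$. There are four contributions.

1. *The evenly weighted part of group $k$.* For one of its losses, let $X=p_k-\mathsf L_k$. Hoeffding's lemma at parameter $4m\sigma'\le\beta$ gives
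$$\mathbb E\big[e^{\beta X}\mathbf 1\{X<\sigma'\}\big]\le e^{\beta\sigma'-2m\sigma'^2}\le e^{\beta u-\beta(\sigma-\sigma')^2/(2\sigma)}.$$
Markov's inequality gives the claim.

2. *The set $E_{k-1}$, for $k\ge2$.* By Hoeffding's inequality, it contains at most $2e^{2m\xi^2\sigma^2}$ distinct losses on average. It is independent of dataset $k$. By the same inequality, all its members satisfy $\mathsf L_k\ge p_{k-1}-2\xi\sigma=p_k-u+\xi\sigma$ with high probability.

3. *The part multiplied by $e^{-C\beta\sigma}$, for $k\ge2$.* By Lemma 3, all empirical risks exceed $1/2-2\sigma$. A sufficiently large $C$ gives the claim.

4. *The other models, for $k=1$.* The model $\theta_0$ contributes $M^{-1}e^{-\beta/2}=e^{-\beta(p_1-u+3\xi\sigma)}$. Groups $2,\dots,K$ have total mass $O(N/M)=O(1/N)$. By Lemma 3, they contribute at most $e^{-\beta(p_2-u-o(\sigma))}$, and $p_2-p_1\ge\sigma/4$. ∎

## VI. Conclusions and Final Remarks

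The centralized guarantee of nested Gibbs algorithms is fragile under distortion. For any fixed positive distortion of order $\alpha$, the best Gibbs protocol has effective sample size $\sum_k(1-1/\alpha)^{k-1}n_k$. The nested structure and the scaling of [1] attain this limit, provided that the largest datasets come first and the chain is stopped at random.

Centralized performance is retained when $\alpha=\infty$, that is, when no probability is underestimated by more than a bounded factor. Rounding every mass up to a multiple of $\delta/M$ and normalizing gives such a link.

The lower bounds are worst-case statements about what a distortion level guarantees, and a particular quantizer may do better. They do not cover protocols that reuse a dataset, links constrained in both directions of the divergence at once, or distortions polynomially small in $M$. The exact constant in Theorem 3 for $\alpha>1$ also remains open.
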